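# Stale Memories: Heavy Tails and Mode Selection in Quantised Langevin Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated Langevin sampler QLSD⁺⁺ copes with heterogeneous clients by remembering a recent gradient of each one. For strongly log-concave posteriors based on $N$ observations, this permits step sizes $\gamma$ of order $N^{-1}$ instead of $N^{-2}$. We ask which mode the algorithm finds when the posterior has several and clients are sometimes absent. For $N^{-2}\ll\gamma\ll N^{-1}$, and even when $\gamma N$ is a small constant, we show that it ignores the heights of the modes. The logarithm of the time needed to leave a mode is asymptotically $\Xi\log(\gamma N^2)/(2\gamma N)$, where $\Xi$ depends only on the local Hessians and on the participation law. Under a generic condition, the chain concentrates on the modes with the largest $\Xi$. For identical clients we compute $\Xi$ exactly: the flattest mode is selected, even if its posterior mass is exponentially small. The threshold $N^{-2}$ is sharp, and bounding the age of the memories restores concentration on the best modes.

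## 1 INTRODUCTION

In Bayesian Federated Learning (FL), a server samples from a posterior distribution whose factors are held by clients. These clients have limited bandwidth, own different data and are not always available. Vono et al. (2022) address the three difficulties with QLSD⁺⁺. In this Langevin algorithm, the server keeps a *memory* of the local gradients (Horváth et al., 2019), and active clients send compressed corrections to it.

The benefit appears in the Big Data regime, where the number $N$ of observations grows. For strongly log-concave posteriors, Vono et al. bound the squared Wasserstein bias by $O(\gamma)$, against $O(\gamma N)$ without variance reduction. The posterior variance is of order $1/N$, so the step size can be raised from order $N^{-2}$ to order $N^{-1}$. This parallels the serial analysis of Brosse et al. (2018).

QLSD⁺⁺ is also run on posteriors with many modes, such as those of neural networks. Guarantees for related samplers beyond log-concavity use a log-Sobolev inequality (Kinoshita and Suzuki, 2022; Sun et al., 2022; Karagulyan and Richtárik, 2023). With well-separated modes, they require step sizes that are exponentially small in $N$. This leaves a basic question: *at the step sizes for which it was designed, which mode does QLSD⁺⁺ find?*

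One would expect the most probable mode, since the gradient error is centred and vanishes at every equilibrium. We show that this expectation fails under partial participation. Table 1 gives an overview.

**Table 1.** Long-run behaviour of QLSD⁺⁺. Here $\varepsilon$ is a small constant.

| Posterior | Step size | Absences | Behaviour | Reference |
|---|---|---|---|---|
| strongly log-concave | $\gamma\le\varepsilon/N$ | i.i.d. | $W_2^2=O(\gamma)$ | Vono et al. (2022) |
| strongly log-concave | any | i.i.d. | unbounded high moments | Theorem 1 |
| multimodal | $N^{-2}\ll\gamma\le\varepsilon/N$ | i.i.d. | modes with largest $\Xi$ | Theorems 2 and 4 |
| multimodal | $\gamma\ll N^{-2}$ | i.i.d. | best modes | Theorem 5 |
| multimodal | $\gamma\le\varepsilon/N$ | bounded length | best modes | Theorem 5 |

The closest earlier results concern Stochastic Gradient Descent (SGD). Multiplicative noise is a classical source of power laws (Kesten, 1973; Baxendale and Stroock, 1988), and it gives SGD heavy tails when a single step can expand distances (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Mori et al. (2022) derive power-law escape rates in a diffusion model of SGD. Azizian et al. (2024) prove that SGD need not concentrate on the deepest minimum. Giladi et al. (2020) determine which minima are stable in expectation under delays.

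The effect studied here needs no minibatch noise, and it persists at step sizes for which every minimum is stable in expectation. It is created by the variance reduction mechanism itself, through rare long absences.

**Contributions**
(1) We show that, under partial participation, QLSD⁺⁺ has unbounded moments at every step size.
(2) We find the sharp logarithmic asymptotics of its exit times, uniformly over the step sizes between $N^{-2}$ and $N^{-1}$. The exponent is the value of a control problem, which we solve for identical clients and for clients with orthogonal curvatures.
(3) We identify the modes on which the chain concentrates, in any dimension.
(4) We prove that concentration on the best modes returns if $\gamma N^2$ is small, or if absences have bounded length.

**Notations and Conventions** We write $[b]=\{1,\dots,b\}$, $\|\cdot\|$ for Euclidean and operator norms, and $\operatorname{spr}$ for the spectral radius. A statement holds "for small" values of some parameters if there is $\varepsilon>0$ such that it holds whenever all of them are at most $\varepsilon$. No relation between these parameters is required.

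## 2 QLSD⁺⁺ IN THE BIG DATA REGIME

**Problem Statement** There are $b\ge2$ clients, and the posterior on $\mathbb R^d$ is $\pi\propto e^{-U}$ with $U=\sum_iU_i$. Given an epoch length $l$, let $\zeta_k=\theta_{l\lfloor k/l\rfloor}$. Client $i$ forms an unbiased estimate $G_k^i$ of $\nabla U_i(\theta_k)$ by adding $\nabla U_i(\zeta_k)$ to a minibatch estimate of $\nabla U_i(\theta_k)-\nabla U_i(\zeta_k)$. With active sets $\mathcal A_k$, a random compression operator $\mathscr C$ and independent standard Gaussian vectors $Z_k$, QLSD⁺⁺ reads

$$
\begin{aligned}
g_k^i&=\mathbf 1\{i\in\mathcal A_{k+1}\}\,\mathscr C(G_k^i-\eta_k^i),\qquad \eta_{k+1}^i=\eta_k^i+\alpha g_k^i,\\
\theta_{k+1}&=\theta_k-\gamma\sum_{i=1}^b\eta_k^i-\gamma\sum_{i\in\mathcal A_{k+1}}q_i(\mathcal A_{k+1})\,g_k^i+\sqrt{2\gamma}\,Z_{k+1}.
\end{aligned}\tag{1}
$$

Vono et al. take $q_i=b/|\mathcal A|$ in their Algorithm 2. In their proofs they take $q_i=1/p$ and replace $\alpha$ by $\alpha/p$, where $p$ is the participation probability. We allow any fixed weights $q_i$.

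We set $u_i^N=U_i/N$, $u^N=U/N$ and

$$
h=\gamma N,\qquad \sigma=(\gamma N^2)^{-1/2},\qquad \Lambda=\frac{\log(1/\sigma)}{h}=\frac{\log(\gamma N^2)}{2\gamma N}.
$$

The regime of interest is that of small $h$ and $\sigma$. There $\Lambda$ is large, but much smaller than $N$. The state of the algorithm is $z_k=(\theta_k,\eta_k^1/N,\dots,\eta_k^b/N)$.

**Absence Schedules** For i.i.d. active sets and $S\subset[b]$, let

$$c(S)=-\log\mathbb P(\mathcal A_1\cap S=\emptyset).$$

If clients participate independently with probabilities $p_i$, then $c(S)=\sum_{i\in S}c_i$ with $c_i=-\log(1-p_i)$.

A *schedule* is a finite sequence $\mathsf s=((S_1,t_1),\dots,(S_n,t_n))$ with $t_j>0$ and $c(S_j)<\infty$. It describes successive phases in which the clients of $S_j$ are absent for about $t_j/h$ rounds. Its cost is $c(\mathsf s)=\sum_jt_jc(S_j)$.

Consider a critical point $a$ with limiting local Hessians $H_i$, and put $H=\sum_iH_i$. During phase $j$, let $(x,y^1,\dots,y^b)$ evolve according to

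$$
\dot x=-\sum_{i=1}^by^i,\qquad y^i=H_ix\ \text{ for }i\notin S_j,\qquad y^i\text{ constant for }i\in S_j.\tag{2}
$$

In particular, $y^i$ jumps to $H_ix$ when client $i$ returns. Let $\Phi_{\mathsf s}$ be the linear map from initial to final states. We define the **staleness exponent** of $a$ as the least cost of one unit of logarithmic growth:

$$
\Xi_a=\inf\left\{\frac{c(\mathsf s)}{\log\operatorname{spr}\Phi_{\mathsf s}}\ :\ \operatorname{spr}\Phi_{\mathsf s}>1\right\}.\tag{3}
$$

The reason for this definition is as follows. Gaussian noise displaces the chain by $\sigma$ with probability $e^{-O(1/h)}$. A schedule then amplifies the displacement, with a probability of about $e^{-c(\mathsf s)/h}$ that does not depend on its size. Reaching a displacement of order one should therefore have probability about $e^{-\Xi_a\Lambda}$. Climbing by Gaussian noise alone has a probability that is exponentially small in $N$.

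**A Bounded-Staleness Alternative** Fix an integer $\tau$. Whenever a client would miss $\tau$ consecutive iterations, let the server wait for it and include it in the active set. Under independent participation, this adds at most $\sum_i(1-p_i)^\tau/p_i$ rounds per iteration on average.

## 3 THEORETICAL ANALYSIS

The effect of absences is already visible in the strongly convex case.

**Theorem 1.** *Let $U$ be $\mathtt m$-strongly convex, $\mathscr C$ unbiased and $\alpha p\in(0,1]$. Let clients participate independently with probability $p\in(0,1)$, and put $c=-b\log(1-p)$. For every $\gamma>0$ and every initial law,*

$$
\sup_k\mathbb E\|\theta_k\|^s=\infty\qquad\text{for all } s\ge\max\Big\{1,\ c,\ \frac{15c}{\alpha p\,\mathtt m\gamma}\Big\}.
$$

This is compatible with the second-moment bounds of Vono et al. It rules out sub-Gaussian bounds uniform in time, even for Gaussian posteriors without compression. For multimodal posteriors we use the following assumptions.

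**H1.** *There are positive constants $\mathtt M,\mathtt m,\mathtt m'$, independent of $N$, such that:*

*(i) $\nabla u_i^N$ is $\mathtt M$-Lipschitz and $\|G_k^i-\nabla U_i(\theta_k)\|\le2\mathtt MN\|\theta_k-\zeta_k\|$;*

*(ii) $u_i^N\to u_i$ in $C^2$ on compact sets, and the critical points of $u=\sum_iu_i$ are non-degenerate;*

*(iii) $\langle\nabla u^N(x),x\rangle\ge\mathtt m\|x\|^2-\mathtt m'$ for all $x$.*

Condition (i) holds for any minibatch size if each $U_i$ is a sum of at most $N$ terms with $\mathtt M$-Lipschitz gradients. Under H1, $u$ has finitely many critical points, and $\pi$ concentrates on $\operatorname{argmin}u$. In (2) we take $H_i=\nabla^2u_i(a)$.

For large $N$, each critical point $a$ has a nearby critical point $a_N$ of $u^N$. We write $z_a=(a_N,(\nabla u_i^N(a_N))_i)$, and measure states in the norm $|z|=\max\{\|x\|,\max_i\|y^i\|/\mathtt M\}$.

**H2.** *The sets $\mathcal A_k$ are i.i.d. with a fixed law, independent of all other randomness, and $\mathbb P(\mathcal A_1=\{i\})>0$ for every $i$.*

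**H3.** *$\alpha\in[1/2,1]$, and $\|\alpha\mathscr C(v)-v\|\le\rho\|v\|$ almost surely for every $v$.*

Vono et al. use the quantiser of Alistarh et al. (2017). With $s\ge\sqrt d$ levels and their choice $\alpha=1/(1+d/s^2)$, H3 holds with $\rho=2\sqrt d/s$. We need $\rho$ to be small but not to decrease with $N$, so a fixed number of levels suffices.

**Exit Times** Let $\tau_{a,r}=\inf\{k:\|\theta_k-a\|\ge r\}$.

**Theorem 2.** *Assume H1, H2 and H3, and let $a$ be a local minimum of $u$. Then $\Xi_a>0$. Let $\xi_-<\Xi_a<\xi_+$, and fix a sufficiently small $r>0$. For small $h,\sigma,\rho$, and every initial state with $|z_0-z_a|\le\sigma$,*

$$
e^{\xi_-\Lambda}\le\mathbb E\,\tau_{a,r}\le e^{\xi_+\Lambda}.
$$

*The lower bound holds for every fixed $r>0$, and also when $\Xi_a=\infty$.*

For $\gamma=h/N$ with $h$ fixed, $e^{\xi\Lambda}=(hN)^{\xi/(2h)}$. The exit time is then polynomial in $N$, whereas that of the Langevin diffusion is exponential.

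Discarding the rounds in which nobody is active does not remove the effect. For instance, take $b\ge3$ equal Hessians. A long phase with only one client present sends $x$ close to $-(b-1)x$, so $\Xi_a$ is still finite.

**Value of the Exponent** Let

$$\kappa_\star=\min_{x>1}\frac{1+x}{\log x}=3.591\ldots,$$

a constant also known from randomised search on a line (Kao et al., 1996).

**Proposition 3.** *At a local minimum, $\Xi_a\le\kappa_\star c([b])/\|H\|$. If clients participate independently and the $H_i$ are commuting positive semi-definite matrices, then*

$$
\Xi_a\ge\kappa_\star\min_i\frac{c_i}{\|H_i\|}.
$$

*Equality holds if $H_i/c_i$ does not depend on $i$, and also if $H_iH_j=0$ for all $i\ne j$.*

For clients with the same limiting potential and the same participation probability, this gives

$$
\Xi_a=\frac{\kappa_\star\,b\log\frac1{1-p}}{\lambda_{\max}(\nabla^2u(a))}.\tag{4}
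$$

In the orthogonal case, a single client determines $\Xi_a$, and enlarging the federation does not help.

**Mode Selection** Let $\Xi^\sharp$ be the largest exponent of a local minimum, and $\mathcal M^\sharp$ the set of local minima attaining it. Let $\Xi^\flat$ be the largest exponent among the other local minima, with $\Xi^\flat=0$ if there are none.

**H4.** *$\mathbb P(\mathcal A_1=\emptyset)>0$. If $d\ge2$, then at each local minimum $a\notin\mathcal M^\sharp$, the function $u$ is locally $C^3$, its Hessian has simple eigenvalues, and the eigenvectors satisfy $\nabla^3u(a)[e_j,e_j,e_{j'}]\ne0$ for $j\ne j'$.*

The first part holds under independent participation with all $p_i<1$. The second part is generic. It excludes symmetries that would confine an escaping chain to a subspace.

**Theorem 4.** *Assume H1 to H4. Fix $r,\delta>0$ and a bound on $|z_0|$. For small $h,\sigma,\rho$ and all $k\ge e^{\Xi^\sharp\Lambda}$,*

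$$
\mathbb P\big(\operatorname{dist}(\theta_k,\mathcal M^\sharp)\ge r\big)\le\exp\{-(\Xi^\sharp-\Xi^\flat-\delta)\Lambda/2\}.
$$

Neither the values of $u$ at its minima nor the barriers between them enter the definition of $\mathcal M^\sharp$. If $\mathcal M^\sharp$ contains no global minimum, the long-run law of the chain and the posterior are asymptotically mutually singular.

**Recovering Consistency** The last result shows that both a large $\gamma N^2$ and unbounded absences are needed for this failure.

**Theorem 5.** *Assume H1 and H3, and fix $r>0$ and a bound on $|z_0|$. Suppose that either*

*(a) H2 holds and $\gamma N^2$ is small, or*

*(b) the active sets do not anticipate the Gaussian noise, and any $\tau$ consecutive ones cover $[b]$, for a fixed $\tau$.*

*Then there is $\kappa>0$ such that, for small $h,\rho,1/N$,*

$$
\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb P\big(\operatorname{dist}(\theta_k,\operatorname{argmin}u)\ge r\big)\le e^{-\kappa N}.
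$$

For finding the right mode in general, QLSD⁺⁺ therefore needs step sizes of order $N^{-2}$. The bounded-staleness alternative allows order $N^{-1}$.

## 4 AN EXPLICIT EXAMPLE

The failure occurs in a well-specified model with identically distributed data. Let each client hold $N/b$ observations from

$$\mathrm N\big((\theta/\sqrt{10},\ \sin\theta),\ \mathrm I_2\big),\qquad\theta\in\mathbb R,$$

with true parameter $\theta=0$. Take a Gaussian prior, full local gradients, no compression, $\alpha=1$ and any $p\in(0,1)$. Almost surely, H1 to H4 hold with $u_i=u/b$ and, up to a constant,

$$u(\theta)=\frac{\theta^2}{20}+\frac{\sin^2\theta}{2}.$$

**Table 2.** The local minima of $u$, with $c=-b\log(1-p)$. Values are rounded, and the last column uses (4).

| $a$ | $u(a)$ | $u''(a)$ | $\Xi_a/c$ |
|---|---|---|---|
| $0$ | $0$ | $1.10$ | $3.26$ |
| $\pm2.84$ | $0.447$ | $0.92$ | $3.89$ |

The posterior mass near $\pm2.84$ is about $e^{-0.447N}$. Yet for $\gamma=h/N$, with any sufficiently small fixed $h$, the long-run probability that QLSD⁺⁺ is near $\pm2.84$ tends to one as $N\to\infty$.

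## 5 CONCLUSION

Under partial participation, gradient memories make QLSD⁺⁺ rank modes by their staleness exponent instead of their posterior mass. We identified this exponent, showed that the ranking takes over at step sizes of order $N^{-2}$, and proved that waiting for overdue clients prevents it.

These results are asymptotic. The dimension and the number of clients are fixed, the thresholds are not explicit, and Theorems 2, 4 and 5 require a sufficiently fine quantiser. When $\Xi_a/h$ is large, the polynomial time scales can exceed any practical run. The critical window $\gamma\asymp N^{-2}$ and the exponents for coarse quantisers remain open.

---

# Supplementary Material

**Notations and conventions.** The letter $C$ denotes positive constants independent of $N,\gamma,\rho$, and $\|\cdot\|_s$ is the $L^s$ norm. Under H2, $c_{\min}=\min_ic(\{i\})>0$. From Section S2 onwards, every estimate may be started at any multiple of $l$, conditionally on the past.

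## S1 PROOF OF THEOREM 1

Let $\theta^\star$ minimise $U$. Put $\bar\eta_k=\sum_i\eta_k^i$, $X=\sup_k\|\theta_k-\theta^\star\|_s$ and $Y=\sup_k\|\bar\eta_k\|_s$. The Gaussian noise gives $X>0$. Suppose that $X<\infty$.

Let $n=\lceil s/c\rceil$, so that $cn/s\in[1,2]$. The $n$ rounds after round $k$ are all empty with probability $e^{-cn}$, independently of the past and of the Gaussian noise. On this event, $\theta_{k+n}-\theta_k$ equals $-n\gamma\bar\eta_k$ plus a centred Gaussian vector. Jensen's inequality gives $e^{-cn/s}n\gamma Y\le2X$, and hence $Y\le e^2cX/(s\gamma)$.

By unbiasedness, the conditional mean of $\bar\eta_{k+1}$ given the past is $(1-\alpha p)\bar\eta_k+\alpha p\nabla U(\theta_k)$. Jensen's inequality and strong convexity give $\alpha p\,\mathtt mX\le2Y$. Thus $s\le2e^2c/(\alpha p\,\mathtt m\gamma)$, a contradiction since $2e^2<15$. ∎

## S2 PROOF OF THEOREM 2

### S2.1 Comparison with a deterministic flow

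Fix a mesh $\Delta>0$. A *slot* consists of $n=l\lceil\Delta/(lh)\rceil$ rounds. A *window of duration $T$* consists of $T/\Delta$ slots and starts at a multiple of $l$. Round $k$ of the window corresponds to time $t_k=k\Delta/n$.

The *realised schedule* has phases $(S_j,\Delta)$, where $S_j$ is the set of clients absent throughout slot $j$. We call it *full* if every $S_j$ is empty.

A *control* is a Lipschitz path $w$ with $w(0)=0$. Its action and its distance to the noise are

$$
I(w)=\frac14\int\|\dot w\|^2,\qquad \nu=\max_k\Big\|\sqrt{2\gamma}\sum_{j\le k}Z_j-w(t_k)\Big\|.
$$

Unless stated otherwise, $w=0$. Given $\mathtt M$-Lipschitz fields $F_i$, the *flow* $z(t)=(x(t),(y^i(t))_i)$ is defined by (2), with $F_i(x)$ in place of $H_ix$ and with $\dot w$ added to $\dot x$.

**Lemma S1.** *Let $\rho\le1/2$, $x_*\in\mathbb R^d$ and $z_*=(x_*,(\nabla u_i^N(x_*))_i)$. For every $k$,*

$$
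|z_k-z_*|\le\max\Big\{|z_0-z_*|,\ 15\max_{j\le k}\|\theta_j-x_*\|\Big\}.\tag{S1}
$$

*Consider a window of duration $T$, with $\Delta$ small and $h\le\Delta^2$. Put*

$$R=|z_0-z_*|+\|\nabla u^N(x_*)\|+\operatorname{Lip}(w)+\nu.$$

*Then $|z_k-z_*|\le CR$ throughout the window. Let $e$ bound $\max_i\|\nabla u_i^N-F_i\|$ on the ball of radius $CR$ around $x_*$, and put $\beta=(\Delta+\rho)R+\nu+e$. Start the flow of the realised schedule at $z_0$. Then $\|\theta_k-x(t_k)\|\le C\beta$ throughout, and the final states differ by at most $C\beta$. Here $C$ depends on $T$ but not on $\Delta$.*

*Proof.* Write $y_k^i=\eta_k^i/N$ and $X_k=\max_{j\le k}\|\theta_j-x_*\|$. By H1, $\|G_k^i/N-y_*^i\|\le5\mathtt MX_k$. When client $i$ is active, H3 gives

$$
\|y_{k+1}^i-G_k^i/N\|\le\rho\|G_k^i/N-y_k^i\|,\qquad\|g_k^i\|/N\le3\|G_k^i/N-y_k^i\|.
$$

Hence $\|y_{k+1}^i-y_*^i\|\le\frac{15}2\mathtt MX_k+\frac12\|y_k^i-y_*^i\|$, which proves (S1). The drift in one round is then at most $Ch(R+X_k)$, and Gronwall's lemma gives $|z_k-z_*|\le CR$.

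Within a slot, $\theta$ therefore oscillates by at most $C(\Delta R+\nu)$. This also bounds $\|\theta_k-\zeta_k\|$. From its first update in a slot until the end of that slot, $y_k^i$ is thus within $C\beta$ of $F_i(\theta_k)$.

In each slot, the first correction $\gamma g_k^i$ of a client has size at most $ChR$, and later ones have size at most $Ch\beta$. Over the window, the corrections sum to at most $C(hR/\Delta+\beta)\le C\beta$.

Let $D_j$ be the largest value of $\|\theta_k-x(t_k)\|$ at the first $j$ slot ends. At these ends, $\|y_k^i-y^i(t_k)\|\le\mathtt MD_j+C\beta$, because the two memories were last updated in the same slot, or not at all. Inside slot $j$, the same bound holds after adding the variation $V_j^i$ of $y^i(\cdot)$ over the slot, jumps included.

The flow has speed at most $C(R+e)$, so $\sum_jV_j^i\le C(R+e)$. Summing the drifts and using $nh=\Delta(1+O(\Delta))$, we obtain

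$$D_j\le C\beta+C\Delta\sum_{j'\le j}D_{j'}.$$

Gronwall's lemma concludes the proof. ∎

We use two special cases.

*Global tracking.* Take $x_*=0$ and $F_i=\nabla u_i$. Fix $T$ and bounds on $|z_0|$ and $\operatorname{Lip}(w)$. The error in Lemma S1 is then as small as we wish, provided that $\Delta$, and then $h,\rho,1/N,\nu$, are small.

*Local tracking.* At a critical point $a$, take $x_*=a_N$ and $F_i(x)=\nabla u_i^N(a_N)+H_i(x-a_N)$. Write states relative to $z_a$, and fix $T,\epsilon>0$. Choose $r_1$ and $\Delta$ small, and then $h,\rho,1/N$ small. If $R=|z|+\operatorname{Lip}(w)+\nu\le2r_1$, the window takes $z$ to a state $z'$ with

$$
|z'-\Phi_{\mathsf s}z-\Psi_{\mathsf s}w|\le\epsilon R+C\nu.\tag{S2}
$$

Here $\mathsf s$ is the realised schedule, and $\Psi_{\mathsf s}w$ is the final state of the controlled linear flow started at zero.

**Lemma S2.** *Fix $T$ and $\Delta$, and let $h$ be small.*

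*(i) Under H2, a given sequence of absent sets, with finite cost $c(\mathsf s)$, is realised with probability between $C^{-1}e^{-c(\mathsf s)/h}$ and $e^{-c(\mathsf s)/h}$.*

*(ii) If $\epsilon\sqrt N\ge C$, then $\mathbb P(\nu\le\epsilon)\ge\frac12e^{-NI(w)}$. For $w=0$ and $s\ge1$, $\|\nu\|_s\le C\sqrt{s/N}$.*

*Proof.* The clients of $S$ miss a whole slot with probability $e^{-nc(S)}$, and $\Delta/h\le n\le\Delta/h+l$. Given this event, H2 implies that all other clients appear with probability tending to one. This proves (i).

The moment bound in (ii) is the Gaussian maximal inequality. It also gives the first bound when $w=0$. For general $w$, use $\mathbb P(Z-v\in B)\ge e^{-\|v\|^2/2}\mathbb P(Z\in B)$, valid for standard Gaussian $Z$ and symmetric $B$. Here

$$\frac{\|v\|^2}{2}=\sum_k\frac{\|w(t_{k+1})-w(t_k)\|^2}{4\gamma}\le NI(w).\qquad∎$$

Under H2, the events in (i) and (ii) are independent. Lemma S1 holds for every outcome of the minibatches and of the compression.

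### S2.2 Supporting Lemmata

The *core* of $a$ is the set $\{|z-z_a|\le\sigma\}$. A target is *reachable at price $\xi$* from a set of states if the following holds for small $h,\sigma,\rho$. From each of these states, the chain hits the target at a multiple of $l$, within $C\Lambda$ rounds, with probability at least

$$\exp\{-\xi\Lambda-C/h-C\log(1/\sigma)\}=e^{-(\xi+o(1))\Lambda}.$$

Prices add under concatenation, by the strong Markov property.

**Lemma S3.** *Let $a$ be a local minimum. Then $\Xi_a>0$. For $0<\xi<\Xi_a$, there is an integer $T$ such that $|\Phi_{\mathsf s}|\le\frac14e^{c(\mathsf s)/\xi}$ for every schedule of duration $T$.*

*Proof.* Let $\lambda>0$ be the least eigenvalue of $H$. Consider a schedule of duration one and cost $c$. Its states are bounded by $C|z|$, and $\dot x=-Hx$ except during a total time of at most $c/c_{\min}$. Hence $\|x(1)-e^{-H}x(0)\|\le Cc|z|$.

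If $c<c_{\min}$, each client was last present within $c/c_{\min}$ of the end, so $\|y^i(1)-H_ix(1)\|\le Cc|z|$. For larger $c$ this bound is trivial. Thus $|\Phi_{\mathsf s}|\le e^{-\lambda+Cc}$. Applying this to many repetitions of any schedule gives $\Xi_a\ge1/C$.

For a schedule of integer duration $j$, we deduce that

$$
\log\operatorname{spr}\Phi_{\mathsf s}\le\min\{c(\mathsf s)/\Xi_a,\ -\lambda j+Cc(\mathsf s)\}\le c(\mathsf s)/\xi-\kappa\lambda j,
$$

where $\kappa\in(0,1)$ is chosen so that $(1-\kappa)/\Xi_a+\kappa C\le1/\xi$.

For a bounded set $\Sigma$ of matrices, the theorem of Berger and Wang (1992) states that

$$
\lim_j\sup_{A_1,\dots,A_j\in\Sigma}|A_j\cdots A_1|^{1/j}=\limsup_j\sup_{A_1,\dots,A_j\in\Sigma}\operatorname{spr}(A_j\cdots A_1)^{1/j}.
$$

Take for $\Sigma$ the matrices $e^{-c(\mathsf s)/\xi}\Phi_{\mathsf s}$ with $\mathsf s$ of duration one. The right-hand side is at most $e^{-\kappa\lambda}<1$, which proves the claim. ∎

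**Lemma S4.** *Let $a$ be a local minimum.*

*(i) Let $\xi<\Xi_a$ and $r>0$. For small $h,\sigma,\rho$, a chain started in the core satisfies $\mathbb P(\tau_{a,r}\le K)\le Ke^{-\xi\Lambda}$ for every integer $K\ge1$.*

*(ii) There is $r_a>0$ such that the core is reachable at price $0$ from $\{|z-z_a|\le r_a\}$.*

*Proof.* (i) Choose a positive $\xi'\in(\xi,\Xi_a)$, and take $T$ from Lemma S3 for $\xi'$. Use (S2) with $\epsilon=1/4$, with $r_1$ so small that a window with $R\le r_1$ stays within $r/2$ of $a_N$.

For window $j$, let $R_j$ be its initial distance to $z_a$, $\mathsf s_j$ its schedule and $\nu_j$ its noise. Let $E_j$ be the event that $R_{j'}+\nu_{j'}\le r_1$ for all $j'<j$. On $E_{j+1}$,

$$
R_{j+1}\le\tfrac12e^{c(\mathsf s_j)/\xi'}R_j+C\nu_j.\tag{S3}
$$

Take $s=\xi'/h$. By Lemma S2, $\mathbb Ee^{c(\mathsf s_j)/h}\le2^{bT/\Delta}$ and $\|\nu_j\|_s\le C\sigma$. Since $\mathsf s_j$ is independent of the past, for small $h$ we get

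$$
\|R_{j+1}\mathbf 1_{E_{j+1}}\|_s\le\tfrac23\|R_j\mathbf 1_{E_j}\|_s+C\sigma.
$$

Thus $\|(R_j+\nu_j)\mathbf 1_{E_j}\|_s\le C\sigma$ for all $j$. Markov's inequality gives

$$\mathbb P(E_j\setminus E_{j+1})\le(C\sigma/r_1)^{\xi'/h}\le e^{-\xi\Lambda}$$

for small $\sigma$. A union bound proves (i).

(ii) Since $\sigma\sqrt N=h^{-1/2}$, a window is full and has $C\nu\le\sigma/4$ with probability bounded below. By (S3), $O(\log(1/\sigma))$ such windows lead to the core. ∎

We next show that an expanding schedule can be exploited. Let $a$ be any critical point, $\mathsf s$ a schedule with rational durations, and $\Phi=\Phi_{\mathsf s}$. Let $\mu\in(1,\operatorname{spr}\Phi)$ differ from the moduli of all eigenvalues.

Split the state space into the spectral subspaces $E^+$ and $E^-$ for moduli above and below $\mu$. Choose adapted norms $|\cdot|_\pm$ of the two components such that, for some $\kappa>0$,

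$$
|\Phi z|_+\ge(\mu+\kappa)|z|_+,\qquad|\Phi z|_-\le(\mu-\kappa)|z|_-,\qquad|z|\le\max\{|z|_+,|z|_-\}.
$$

Define the cone $\mathcal C=\{|z|_-\le|z|_+\}$. States are again written relative to $z_a$.

**Lemma S5.** *For every small $r_1$, the set $\{z\in\mathcal C:r_1<|z|\le Cr_1\}$ is reachable at price $c(\mathsf s)/\log\mu$, both from the core and from $\{z\in\mathcal C:|z|\le r_1\}$. From the core, the set $\{\|\theta-a\|\ge r_1/20,\ |z|\le Cr_1\}$ is reachable at the same price. In these two sets, $C$ does not depend on $r_1$.*

*Proof.* *Entering the cone.* Let $\mathcal R$ be the set of states that the controlled linear flow reaches from zero after whole numbers of periods of $\mathsf s$. It is a $\Phi$-invariant subspace.

From any $z$, a control can move $x$ straight to zero and hold it there. The state then has norm at most $|z|$ at all times. Hence $\operatorname{dist}(\Phi^jz,\mathcal R)\le|z|$ for every $j$. The map induced by $\Phi$ on the quotient by $\mathcal R$ has bounded powers, so $E^+\subset\mathcal R$.

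We can therefore fix a number $j_0$ of periods and a control $w_0$ whose response $v$ is a large vector of $E^+$. Choose it so that, whenever $|z|\le1$, the unit ball around $\Phi^{j_0}z+v$ lies in $\mathcal C\cap\{|\cdot|_+\ge1\}$.

Apply (S2) with the control $\sigma w_0$, a small $\epsilon$ and $\nu\le\epsilon\sigma$. The chain moves from the core to $\mathcal C\cap\{|z|_+\ge\sigma\}$, and stays within $C\sigma$ of $z_a$. Since $N\sigma^2=1/h$, Lemma S2 gives this event probability at least $e^{-C/h}$.

*Growth.* Suppose that $z\in\mathcal C$, $|z|_+\ge\sigma$ and $|z|\le r_1$. This also covers starting points in the cone that lie outside the core. With probability at least $C^{-1}e^{-c(\mathsf s)/h}$, the next window realises $\mathsf s$ and has $\nu\le\epsilon\sigma$.

For small $\epsilon$, both components of the error in (S2) are then at most $\kappa|z|_+$. Hence $|z'|_+\ge\mu|z|_+\ge|z'|_-$. After at most $\log(1/\sigma)/\log\mu+C$ such windows, we have $r_1<|z|\le Cr_1$. This proves the first claim.

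If the chain started in the core, (S1) shows that $\|\theta_k-a_N\|>r_1/15$ at some round of the growth stage. During that stage, $|z_k|\le Cr_1$, and $l$ rounds move $\theta$ by at most $C(h+\sigma)$. The next multiple of $l$ proves the second claim. ∎

### S2.3 Proof of Theorem 2

The lower bound follows from Lemma S4(i), with $K=\lfloor e^{\xi\Lambda}/2\rfloor$ and a positive $\xi\in(\xi_-,\Xi_a)$.

For the upper bound, use (3) and continuity in the durations to choose $\mathsf s$ and $\mu$ as above with $\xi=c(\mathsf s)/\log\mu<\xi_+$. Let $r\le\min\{r_1/20,r_a/30\}$. Before $\tau_{a,r}$, (S1) gives $|z_k-z_a|\le r_a$.

By Lemmas S4(ii) and S5, exit is reachable at price $\xi$ from every such state. Repeating the attempt gives $\mathbb E\tau_{a,r}\le C\Lambda e^{(\xi+o(1))\Lambda}\le e^{\xi_+\Lambda}$. ∎

## S3 PROOF OF PROPOSITION 3

**Upper bounds.** Suppose that $c([b])<\infty$, and consider $((\emptyset,\epsilon),([b],t))$. As $\epsilon\to0$, its matrix has an eigenvalue tending to $1-t\|H\|$. Take $t=(1+x)/\|H\|$ and minimise over $x>1$. This gives $\Xi_a\le\kappa_\star c([b])/\|H\|$.

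If $H_iH_j=0$ for $i\ne j$, the schedule $((\emptyset,\epsilon),(\{i\},t))$ gives $\Xi_a\le\kappa_\star c_i/\|H_i\|$ in the same way. Both equality cases thus follow from the lower bound.

**Lower bound.** In a common eigenbasis, (2) splits into scalar systems with coefficients $\lambda_i\ge0$ and $\lambda=\sum_i\lambda_i>0$. Memories with $\lambda_i=0$ are constant or reset to zero. They contribute only the eigenvalues $0$ and $1$, and can be dropped.

Write $y^i=\lambda_ix_i$ and $\omega_i=\lambda_i/\lambda$, and rescale time by $\lambda$. Then $\dot x=-\sum_i\omega_ix_i$, with $x_i=x$ for present clients. Let $f(t)$ be the total weight of the absent clients. Over a schedule,

$$
\int f\le c(\mathsf s)\max_i\frac{\|H_i\|}{c_i}.\tag{S4}
$$

Let $R_0$ bound the initial coordinates, and put $R(t)=\max\{R_0,\max_{t'\le t}|x(t')|\}$. Then $|x_i(t)|\le R(t)$ and $|\dot x(t)|\le R(t)$.

Fix a finite horizon. Call an excursion of $x$ away from zero a *record* if $R$ increases during it. Let $R_j$ be the height of the $j$th record, attained at time $T_j$. During the first record, $|x|$ grows at rate at most $fR_0$, so $R_1\le R_0(1+\int f)$. We claim that

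$$
\int_{T_j}^{T_{j+1}}f\ge\kappa_\star\log\frac{R_{j+1}}{R_j}.\tag{S5}
$$

Normalise $R_j=1$ and write $R=R_{j+1}$. By symmetry, assume that the new record is positive. It starts from zero at some time $t_0$. The speed is at most one on $[T_j,t_0]$, so $t_0-T_j\ge1$.

Let $r_i=\max\{-x_i(t_0),0\}\le1$ and $F=\sum_i\omega_ir_i$. By the speed bound, a client with $r_i>0$ has been absent throughout $(t_0-r_i,t_0)$. Hence $\int_{T_j}^{t_0}f\ge F$.

During the new excursion,

$$\dot x\le\min\{F,f\}-(1-f)x.$$

This forces $F>0$. It also gives $\dot x\le f$ when $x\le F$, and $\dot x\le fF$ when $x\ge F$. Therefore

$$
\int_{T_j}^{T_{j+1}}f\ge F+F+\frac{R-F}{F}=2F-1+\frac RF.
$$

If $R\ge2$, the right-hand side decreases in $F\in(0,1]$, so it is at least $1+R\ge\kappa_\star\log R$. If $1<R<2$, it is at least

$$2\sqrt{2R}-1\ge\tfrac32R\ge\tfrac{3e}2\log R\ge\kappa_\star\log R.$$

This proves (S5). Summing over records gives

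$$\log\frac{R(t)}{R_0}\le\log\Big(1+\int f\Big)+\frac1{\kappa_\star}\int f.$$

Apply this to many repetitions of $\mathsf s$. With (S4), we obtain $\kappa_\star\log\operatorname{spr}\Phi_{\mathsf s}\le c(\mathsf s)\max_i\|H_i\|/c_i$. ∎

## S4 PROOF OF THEOREM 4

### S4.1 Supporting Lemmata

A phase of duration $t$ in which all clients are absent performs the gradient step $\Gamma_t(x)=x-t\nabla u(x)$. The first lemma shows that such steps can lead anywhere.

**Lemma S6.** *Let $a$ be a local minimum satisfying the condition in H4, and let $x\ne a$ belong to its basin for the gradient flow. The points $\Gamma_{t_j}\circ\dots\circ\Gamma_{t_1}(x)$, with $j\ge1$ and $t_1,\dots,t_j>0$, are dense in $\mathbb R^d$.*

*Proof.* Take $a=0$, and let $\mathcal K$ be the closure of these points. It is invariant under every $\Gamma_t$. It contains the gradient flow line of $x$, which is a limit of Euler schemes. Hence the closed cone

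$$\mathcal T=\{\lim_jx_j/\epsilon_j:\ x_j\in\mathcal K,\ \epsilon_j\downarrow0\}$$

contains a non-zero vector. Taking limits of $\Gamma_t(x_j)/\epsilon_j$ and of $\Gamma_{1/\epsilon_j}(x_j)$ gives

$$
(\mathrm I-tH)\mathcal T\subset\mathcal T\quad(t>0),\qquad -H\mathcal T\subset\mathcal K.\tag{S6}
$$

We first find a vector of $\mathcal T$ with no zero coordinate in the eigenbasis. This is immediate if $d=1$. Otherwise, the factors $\mathrm I-H/\lambda_{j'}$ remove coordinates one at a time, since the eigenvalues $\lambda_{j'}$ are simple. By (S6), $\mathcal K$ then contains a ray $\mathbb R_+e_j$, after possibly changing the sign of $e_j$. For $t=1/\lambda_j+\epsilon\beta$,

$$
\Gamma_t(\epsilon e_j)=-\epsilon^2\Big(\beta\lambda_je_j+\frac{\nabla^3u(0)[e_j,e_j,\cdot]}{2\lambda_j}\Big)+o(\epsilon^2).
$$

By H4, a suitable $\beta$ gives the required vector $v\in\mathcal T$.

Now let $\beta\in\mathbb R^d$. As $\epsilon\downarrow0$, the vector $\epsilon^{-1}\prod_j(\mathrm I-(1/\lambda_j+\epsilon\beta_j)H)v\in\mathcal T$ converges to the vector with coordinates

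$$-\beta_j\lambda_jv_j\prod_{j'\ne j}(1-\lambda_j/\lambda_{j'}).$$

These coordinates are arbitrary. Thus $\mathcal T=\mathbb R^d$, and (S6) gives $\mathcal K=\mathbb R^d$. ∎

**Lemma S7.** *From any bounded set of states, the union of the cores of the local minima is reachable at price $0$.*

*Proof.* Let $a$ be a critical point that is not a local minimum, and take $\mathsf s=(\emptyset,1)$. Then $\Phi(x,y)=(e^{-H}x,(H_ie^{-H}x)_i)$ has no eigenvalue of modulus one.

Choose $\mu$ close to one. Then $E^+$ consists of the vectors $(x,(H_ix)_i)$ with $x$ in the negative eigenspace of $H$. Choose $|\cdot|_-$ so that $\Phi$ strictly contracts it. Multiply this norm by a large constant, so that $\langle x,Hx\rangle\le-|z|^2/C$ on $\mathcal C$.

Start within $r_2\ll r_1$ of $z_a$, and use full windows with $\nu\le\epsilon\sigma$. While the state is outside both the cone and the core, (S2) shrinks $|z|_-$ by a fixed factor. The chain therefore enters one of them, with $|z|\le r_1$, after $O(\log(1/\sigma))$ windows. Lemma S5 and a Taylor expansion then lead, at price $0$, to a bounded state with $u(\theta)\le u(a)-r_1^2/C$.

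From any bounded set, the gradient flow comes within $r_2/2$ of a critical point at a positive integer time. This time can be bounded uniformly, by compactness. By global tracking, the chain comes within $r_2$ of the corresponding equilibrium at price $0$.

Alternate these two moves, using the same radii at all critical points. Since $r_2\ll r_1$, the successive critical values strictly decrease. After a bounded number of moves the chain is close to a local minimum, and Lemma S4(ii) applies. ∎

**Lemma S8.** *Assume H1, H3, and either H2 or condition (b) of Theorem 5. There is $C_0$ such that, for small $h,\rho,1/N$,*

$$
\mathbb E|z_k|\le C_0\big(e^{-kh/C_0}|z_0|+1\big).\tag{S7}
$$

*Let $K$ be a multiple of $l$ with $C_0e^{-Kh/C_0}\le1/2$. Suppose that a target is hit within $K$ rounds with conditional probability at least $\varpi$ from every state with $|z|\le2C_0+2$. Its mean hitting time is then at most $K(|z_0|+(C_0+1)/\varpi)$.*

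*Proof.* Use Lemma S1 with $x_*=0$ and $F_i=\nabla u_i^N$. By H1(iii), the full flow satisfies $|z(T)|\le e^{-\mathtt mT}|z_0|+C$. Choose $T$ large, and then $\Delta$ and $\rho$ small. A full window then ends at a state with $|z'|\le|z_0|/4+C(1+\nu)$.

Every window stays below $C(|z_0|+1+\nu)$, and the probability that it is not full tends to zero with $h$. Thus $\mathbb E|z'|\le|z_0|/2+C$. Iteration gives (S7).

For the second claim, consider the quantity equal to $|z|+(C_0+1)/\varpi$ before the target is hit, and to zero afterwards. Until the hit, its conditional mean decreases by at least one every $K$ rounds. ∎

### S4.2 Proof of Theorem 4

All exponents are finite, by H4 and Proposition 3. Let $a\notin\mathcal M^\sharp$ be a local minimum, and let $a'\in\mathcal M^\sharp$. By Lemma S5, the chain can go from the core of $a$ to a compact annulus around $a$, inside its basin, at any price above $\Xi_a$.

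For each $x$ in this annulus, Lemma S6 provides steps $t_1,\dots,t_j$ leading within $r_{a'}/4$ of $a'$. For small $\epsilon$, the flow of

$$((\emptyset,\epsilon),([b],t_1),(\emptyset,\epsilon),\dots,([b],t_j),(\emptyset,\epsilon))$$

then ends within $r_{a'}/2$ of $z_{a'}$, whatever the initial memories. By continuity and compactness, finitely many schedules with rational durations serve the whole annulus.

These schedules have bounded cost. Global tracking, Lemma S2 and Lemma S4(ii) show that the remaining journey to the core of $a'$ has price $0$.

Together with Lemma S7, this shows that the union of the cores of $\mathcal M^\sharp$ is reachable from bounded sets at any price above $\Xi^\flat$. Fix $\Xi^\flat<\xi'<\xi<\Xi^\sharp$. By Lemma S8, the mean time to hit this union, counted from any deterministic multiple of $l$, is at most $e^{\xi'\Lambda}$.

Let $K=\lceil e^{(\xi+\xi')\Lambda/2}\rceil\le k$. If $\operatorname{dist}(\theta_k,\mathcal M^\sharp)\ge r$, there are two possibilities. Either the chain hit none of these cores at a multiple of $l$ in the last $K$ rounds, or it left the corresponding ball after its first such hit. Markov's inequality and Lemma S4(i) give

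$$
\mathbb P\big(\operatorname{dist}(\theta_k,\mathcal M^\sharp)\ge r\big)\le\frac{e^{\xi'\Lambda}}{K-l}+Ke^{-\xi\Lambda}\le Ce^{-(\xi-\xi')\Lambda/2}.
$$

Taking $\xi$ close to $\Xi^\sharp$ and $\xi'$ close to $\Xi^\flat$ completes the proof. ∎

## S5 PROOF OF THEOREM 5

We follow the approach of Freidlin and Wentzell (2012, Chapter 6), with estimates that are uniform in the memories.

Cut time into windows of duration one. The common mesh $\Delta$ is chosen after the finitely many durations used below. In case (b), every window is full when $h$ is small. In case (a), a window fails to be full with probability at most $Ce^{-c_{\min}\Delta/h}$. For any fixed $D$, this is less than $e^{-DN}$ once $hN=\gamma N^2$ is small.

### S5.1 Supporting Lemma

**Lemma S9.** *Fix levels $L_0<L$, a number $\epsilon>0$ and a bound on $|z_0|$. Suppose that $u(\theta_0)\le L_0$. In the setting of Theorem 5, the linear interpolation of $(\theta_k)$ meets $\{u\ge L\}$ within $n$ windows with probability at most*

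$$n^{C_1}e^{-N(L-L_0-\epsilon)},$$

*where $C_1$ is one more than the number of critical points of $u$.*

*Proof.* Assume $L-L_0>\epsilon$, and put $D=L-L_0-\epsilon/2$. Choose at most $C_1$ disjoint closed intervals in $(L_0,L)$ that avoid the critical values and have total length at least $L-L_0-\epsilon/4$. Call their preimages under $u$ *bands*.

Along a full flow with control $w$,

$$
\frac{d}{dt}u(x)\le\min\Big\{\tfrac14\|\dot w\|^2,\ \tfrac12\|\dot w\|^2-\tfrac12\|\nabla u(x)\|^2\Big\}.
$$

Controls of total action at most $D$ therefore have two properties. They raise $u$ by at most $D$ in total over any disjoint time intervals. They also cannot keep the flow near a band for a time $T$, where $T$ is a sufficiently large fixed integer.

To reach level $L$, the interpolated chain must cross each band upwards, during disjoint time intervals. For each band, mark the window in which its crossing starts and the next $T$ windows. There are at most $n^{C_1}$ possible markings. Each maximal run of marked windows starts before level $L$ is reached, so its initial state is bounded, by (S1).

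Fix a marking and concatenate its noise increments. The Schilder upper bound (Freidlin and Wentzell, 2012, Section 3.2) states the following. On a fixed time interval, for any $\epsilon'>0$ and large $N$, a Brownian motion scaled by $\sqrt{2/N}$ is within $\epsilon'$ of $\{I\le D\}$, except with probability $e^{-N(D-\epsilon/4)}$. Our noise has this variance up to a factor tending to one with $h$, so the same bound applies.

Piecewise linear interpolation on a fixed fine grid makes the approximating controls uniformly Lipschitz without increasing their action. Suppose that this approximation holds and that all marked windows are full. For small $\epsilon'$, global tracking on each run shows that no crossing lasts as long as $T$. It also shows that the crossings gain less than $D+\epsilon/4$ in total, a contradiction. A union bound over markings proves the lemma. ∎

### S5.2 Proof of Theorem 5

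Fix a small $\epsilon>0$, and then a sufficiently small $r'>0$. A *visit* to a local minimum $a$ is a window end at which $|z-z_a|\le r'$. In the exponents below, $C$ does not depend on $\epsilon$.

*Following a path.* By global tracking and Lemma S2(ii), the chain closely follows a Lipschitz path $\varphi$ from its current position with probability at least

$$\frac14\exp\Big\{-\frac N4\int\|\dot\varphi+\nabla u(\varphi)\|^2\Big\}.$$

Descending the gradient flow has action zero. Ascending it has action equal to the gain in $u$. Short segments traversed at unit speed have small action.

The basins of the local minima have dense union, since the other stable manifolds are null sets. From any bounded set, a visit therefore occurs within a bounded number of windows with probability at least $e^{-\epsilon N}$. By the argument of Lemma S8, the mean number of windows from any deterministic window end to the next visit is $O(e^{\epsilon N})$. Put $n_1=\lceil e^{2\epsilon N}\rceil$.

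*Balancing transitions.* Let $\mu_a$ be the limit of the expected number of visits to $a$ per window, along a sequence of horizons that realises the limit superior in the theorem. Put $J_a=\mu_ae^{Nu(a)}$.

Partition the local minima into non-empty sets $A$ and $B$. The closures of their unions of basins cover $\mathbb R^d$. Let $L$ be the minimum of $u$ on the intersection of these closures. Every continuous path from a basin of $A$ to a basin of $B$ meets $\{u\ge L\}$.

After a visit to $a\in A$, the next visit is to $B$ with probability at most $e^{-N(L-u(a)-C\epsilon)}$. Indeed, Lemma S9 bounds the probability of reaching level $L$ within $n_1$ windows. The probability of spending these windows below $L$ without any visit is at most $(1-e^{-\epsilon N})^{\lfloor n_1/T\rfloor}$ for a fixed $T$, which is negligible.

Conversely, the point defining $L$ is a limit of points in the basin of some $a'\in B$, and of points in a basin of $A$. Consider the path that ascends from near $a'$, crosses a short segment and descends towards $A$. It shows that a visit to $a'$ is followed, within a bounded number of windows, by a visit to $A$ with probability at least $e^{-N(L-u(a')+\epsilon)}$.

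In the sequence of visits, the numbers of transitions from $A$ to $B$ and from $B$ to $A$ differ by at most one. The last estimate counts each transition a bounded number of times. Comparing the two rates gives

$$\min_{a\in B}J_a\le e^{C\epsilon N}\max_{a\in A}J_a.$$

Order the $J_a$, and apply this inequality with $A$ equal to each initial segment. We obtain $\max_aJ_a\le e^{C\epsilon N}\min_aJ_a$. Since every $\mu_a$ is at most one,

$$
\mu_a\le e^{-N(u(a)-\min u-C\epsilon)}.\tag{S8}
$$

*Conclusion.* We may assume that $r$ is small. Suppose that $\theta_k$ is at distance at least $r$ from $\operatorname{argmin}u$, and consider the last $n_1$ window ends. One of the following events occurs.

1. There was no visit. By Markov's inequality, this has probability $O(e^{-\epsilon N})$.
2. There was a visit to a non-global minimum. The limiting average probability is at most $n_1\sum_{a\notin\operatorname{argmin}u}\mu_a$, which (S8) bounds.
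3. The first visit was to a global minimum, and the chain then left the ball of radius $r$ around it. This requires climbing by at least $r^2/C$. By Lemma S9, the probability is at most $e^{-N(r^2/C-C\epsilon)}$.

For sufficiently small $\epsilon$, all three bounds are exponentially small in $N$. ∎
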